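# Proportional Hierarchical Clustering in Every Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional fairness has recently been extended from partitions to hierarchies through the local core and the global core. We ask which trees can carry a fair hierarchy, and show that all of them can. Given $n$ agents in any metric space, any rooted tree with $n$ leaves, and $\varepsilon>0$, we assign the agents to the leaves in polynomial time so that every cut of every subtree is stable. No coalition that is $1+\varepsilon$ times as large as the clusters it leaves can improve by more than a factor $O(\varepsilon^{-2})$ under the maximum loss, or $O(\varepsilon^{-3})$ under the average loss. This guarantee does not depend on a merge order. For the average loss, both the slack $\varepsilon$ and a polynomial dependence on $1/\varepsilon$ are necessary. As a consequence, up to a factor $1+\varepsilon$, a pair of local and global coalition thresholds is achievable in all metric spaces if and only if the cluster sizes can be chosen to meet it. In particular, one hierarchy can be locally and globally proportional at once, with a constant approximation factor for both losses.

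## 1 Introduction

A hierarchical clustering involves two choices. One is its *shape*, the unlabeled tree that records how large each cluster is and how it is subdivided. The other is which data point goes to which leaf. Clustering algorithms usually make both choices together. But the shape may be fixed in advance, for instance by the capacities of the servers in a federated learning system or by the sizes of the departments and teams of an organization.

When the data points are agents, proportional fairness asks that no sufficiently large group would be much better off as a cluster of its own (Chen et al., 2019; Caragiannis et al., 2024). Anonymous (2027) brought this requirement to hierarchies. Their *local core* imposes it on each split, and their *global core* imposes it on the $k$-clustering for each $k$. They show that neither notion implies the other, and they give a separate algorithm for each. Their global algorithm, ScoopNOrder, protects coalitions of size $2n/k$, with factor $16$ for the maximum loss and $8n$ for the average loss. They ask whether smaller coalitions can be protected, and whether the global core has a version that does not depend on the order of merges.

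Both core notions constrain the shape, since an oversized cluster can be blocked from within. ScoopNOrder uses one special shape, in which cluster sizes are powers of two. Any two clusters of equal size can then be merged, so the tree can be grown from the bottom. In a general shape, a cluster may have only one admissible sibling, and a greedy choice can leave that sibling far away. This leads to our question: *does the geometry of the agents restrict the shape of a fair hierarchy, or are cluster sizes the only obstacle?*

**Our contributions.** We introduce the *tree core*, in which a coalition may leave clusters at any depths of the tree, provided that it is $\delta$ times as large as each of them. The notion refers to neither merge order nor merge heights, and it covers all local splits and all global levels.

We first determine what cannot be achieved for prescribed shapes (Section 3). No approximation is possible for $\delta<1$. Under the average loss, the factor must be $\Omega(\sqrt n)$ for $\delta=1$ and $\Omega(\varepsilon^{-1/2})$ for $\delta=1+\varepsilon$.

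Our main result (Section 4) is that every $\delta>1$ suffices. *For every metric and every shape*, we compute a hierarchy of exactly that shape in the tree $(\alpha,1+\varepsilon)$-core, where $\alpha=\mathrm{poly}(1/\varepsilon)$ is independent of $n$, the metric, and the shape. For the maximum loss in ultrametrics, we obtain $\alpha=\delta=1$.

We then characterize the achievable pairs of local and global thresholds, up to a factor $1+\varepsilon$, by a condition on cluster sizes alone (Section 5). For example, a single hierarchy protects coalitions of size $(1+\varepsilon)|C|/2$ at the split of every cluster $C$ and coalitions of size $(2+\varepsilon)n/k$ at every level $k$. The constant $2$ is optimal here. Without the local requirement, the condition becomes the stick-breaking problem of de Bruijn & Erdős (1949), and the optimal constant over all levels is $1/\ln 2$. These guarantees hold with constant factors for the maximum and average loss simultaneously.

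The appendix contains the proofs of statements marked ★.

**Related work.** Chen et al. (2019) introduced proportional fairness for centroid clustering. We use the non-centroid model of Caragiannis et al. (2024). For a single partition, their GreedyCapture algorithm achieves the $2$-core under the maximum loss, and they observe that a constant slack in coalition size gives a constant factor under the average loss. The exact core can be empty under the maximum loss (Bredereck et al., 2025). Stability under size constraints has also been studied for single partitions (Arkin et al., 2009; Bilò et al., 2022; Li et al., 2023).

The closest work is that of Anonymous (2027). Like their analysis of ScoopNOrder, ours finds for every coalition a member whose cluster has small diameter. We construct the tree differently, by handing out its leaves from the top down. Some of our geometric tools are familiar: nested partitions at geometrically growing scales (Bartal, 1996; Dasgupta & Long, 2005), greedy selection of separated heavy balls (Charikar et al., 2001), and connectivity within high-density regions (Chaudhuri & Dasgupta, 2010). For recent work on stick breaking, see Brethouwer et al. (2026).

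## 2 Model and Notation

We consider a set $\mathcal N$ of $n\ge2$ agents with a pseudometric $d$. A *coalition* is a nonempty subset of $\mathcal N$. For $x\in C\subseteq\mathcal N$, let
$$\mathrm{loss}^{\rm avg}_x(C)=\frac1{|C|}\sum_{y\in C}d(x,y),\qquad \mathrm{loss}^{\max}_x(C)=\max_{y\in C}d(x,y).$$
A loss function is *distance-bounded* if it always lies between these two. For a partition $\mathcal C$, let $\mathcal C(x)$ be the part containing $x$. A *hierarchical clustering* is a sequence of partitions $\mathcal C^1=\{\mathcal N\},\mathcal C^2,\dots,\mathcal C^n$, each obtained from the previous one by splitting one cluster in two. Its clusters form a binary tree.

A *shape* is a rooted tree with $n$ leaves, called *seats*, in which every internal node has at least two children. We identify a node with the set of seats below it. A *seating* is a bijection between agents and seats. It turns the shape into a tree of clusters of agents. For an integer $s\ge1$, the *$s$-blocks* of a tree are its maximal nodes of size at most $s$. They partition the leaves, and this partition becomes coarser as $s$ grows.

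**Proportional fairness.** A coalition $S$ *$\alpha$-blocks* a partition $\mathcal C$ if $\alpha\cdot\mathrm{loss}_x(S)<\mathrm{loss}_x(\mathcal C(x))$ for all $x\in S$. The following notions are due to Anonymous (2027), whose local core is the case $\gamma=1$.

**Definition 1 (global and local core).** A hierarchical clustering is in the *global $(\alpha,\delta)$-core* if, for each $k$, no coalition of size at least $\delta n/k$ $\alpha$-blocks $\mathcal C^k$. It is in the *local $(\alpha,\gamma)$-core* if, for each internal node $C$, no coalition $S\subseteq C$ of size at least $\gamma|C|/2$ $\alpha$-blocks the partition of $C$ into its children.

Our notion compares a coalition with the clusters that its members leave.

**Definition 2 (tree core).** A tree of clusters is in the *tree $(\alpha,\delta)$-core* if there is no coalition $S$ such that every $x\in S$ lies in some node $C_x$ with
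$$\delta|C_x|\le|S|\qquad\text{and}\qquad\alpha\cdot\mathrm{loss}_x(S)<\mathrm{loss}_x(C_x).$$

In such a tree, take any node and any partition of it into nodes of size at most $s$. Then no coalition of size at least $\delta s$ $\alpha$-blocks this partition. This applies to each split, to each level under any merge order, and to each horizontal cut under any choice of merge heights.

Our proofs work with diameters. A partition $\mathcal C$ *$\alpha$-serves* a coalition $S$ if some $x\in S$ has $\operatorname{diam}(\mathcal C(x))\le\alpha\operatorname{diam}(S)$. This property is preserved when $\mathcal C$ is refined.

## 3 Limitations for Prescribed Shapes

We begin with the exponentially spaced line that Anonymous (2027) use against agglomerative methods. On this instance, every non-singleton cluster is blocked from within.

**Lemma 1.** *For all $\alpha\ge1$ and $n\ge2$, there are $n$ agents on a line such that every set $C$ of at least two agents contains a coalition $S$ of size $|C|-1$ with $\alpha\cdot\mathrm{loss}_x(S)<\mathrm{loss}_x(C)$ for all $x\in S$ and every distance-bounded loss.*

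*Proof.* Place the agents at $\beta,\beta^2,\dots,\beta^n$, where $\beta=\alpha n+2$. Obtain $S$ by removing the rightmost member $\beta^i$ of $C$. Each $x\in S$ has $\mathrm{loss}_x(S)\le\beta^{i-1}$ and $\mathrm{loss}_x(C)\ge(\beta^i-\beta^{i-1})/n>\alpha\beta^{i-1}$. □

Taking $C=\mathcal N$ and $n\ge1/(1-\delta)$ shows that the tree $(\alpha,\delta)$-core can be empty for every $\delta<1$ and every $\alpha$. For the average loss, $\delta=1$ does not give a constant factor either.

**Theorem 1 (★).** *For every integer $s\ge4$, there are a metric space and a shape with $n=3s$ such that no seating is in the tree $(\sqrt{s/8},\,1+1/s)$-core under the average loss.*

Thus a guarantee for all shapes needs $\alpha=\Omega(\sqrt n)$ when $\delta=1$. Taking $s=\lfloor1/\varepsilon\rfloor$, it needs $\alpha=\Omega(\varepsilon^{-1/2})$ when $\delta=1+\varepsilon$.

## 4 Hierarchical Clusterings in the Tree Core

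We now show that any positive slack gives a constant factor.

**Theorem 2.** *For every metric space, every shape, and every $\varepsilon\in(0,1]$, one can compute in polynomial time a seating that is*

1. *in the tree $(O(\varepsilon^{-2}),1+\varepsilon)$-core for the maximum loss, and*
2. *in the tree $(O(\varepsilon^{-3}),1+\varepsilon)$-core for every distance-bounded loss.*

*The hidden constants are absolute.*

We group the agents into nested *cells* of decreasing diameter and distribute seats from the largest cell downwards. For a set $A$ of seats, define its *$s$-boundary* by
$$\partial_sA=\{z\in A:\text{the $s$-block containing $z$ is not a subset of }A\}.$$
Note that $\emptyset=\partial_1A\subseteq\partial_2A\subseteq\cdots$. Suppose that a cell receives the seats $A$. If one of its agents sits outside $\partial_sA$, then this agent's entire $s$-block lies in the cell. Keeping $|\partial_sA|$ close to $s$ therefore serves the coalitions that lie inside a cell.

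The difficulty is that a coalition may be spread over many cells and hold only boundary seats in each. We construct the cells so that such a coalition always meets a cell containing many well-populated regions, called *ports*, and has a member in that cell outside the ports. We then steer the boundary seats of the cell into its ports. Since there are many ports, each has to accept only a few extra boundary seats.

The first lemma performs this steering for all block sizes at once.

**Lemma 2.** *Let $A$ be a set of seats, let $w,m\ge1$ be integers, and put $R=\partial_wA$. Let $n_0,\dots,n_m$ be nonnegative integers with sum $|A|$ such that $n_j\ge\lceil|R|/m\rceil$ for $j\ge1$. Put $\rho_0(s)=0$. For $1\le j\le m$, let $\rho_j(s)$ count the integers in $\{1,\dots,|R\cap\partial_sA|\}$ that are congruent to $j$ modulo $m$.*

*In polynomial time, $A$ can be partitioned into sets $A_0,\dots,A_m$ with $|A_j|=n_j$ and $A_0\cap R=\emptyset$ such that, for all $j$ and $s$,*
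$$\partial_sA_j\subseteq\partial_sA\qquad\text{or}\qquad|\partial_sA_j|\le s-1+\rho_j(s).\tag{1}$$

*Proof.* Each $\rho_j(s)$ is nondecreasing in $s$ and at most $\lceil|R\cap\partial_sA|/m\rceil$. Moreover, $\sum_j\rho_j(s)=|R\cap\partial_sA|$.

We fill bins $0,\dots,m$ of capacities $n_0,\dots,n_m$ in stages $s=n,n-1,\dots,1$. Let $U\subseteq A$ be the unassigned seats and $f_j$ the free capacity of bin $j$, so that $\sum_jf_j=|U|$. During stage $s$ we maintain:

- (a) $f_j\ge\rho_j(s)$ for all $j$;
- (b) $f_0\le|U\setminus R|$, or equivalently $\sum_{j\ge1}f_j\ge|U\cap R|$;
- (c) bin $0$ contains no seat of $R$.

These conditions hold initially and remain true when $s$ decreases. In stage $s$, as long as some $s$-block contained in $U$ can be put into some bin without violating them, we put it there.

Consider the end of stage $s$. Each bin holds a union of $s$-blocks. Hence $U$ is the disjoint union of $\partial_sA$ and some $s$-blocks, which we call *available*. Also, $\partial_sA_j$ can only contain seats that bin $j$ receives later. So
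$$\partial_sA_j\subseteq U\qquad\text{and}\qquad|\partial_sA_j|\le f_j.$$

Every available block is either contained in $R$ (*red*) or disjoint from $R$ (*white*). Indeed, for $s\ge w$ it is a union of $w$-blocks inside $A$, and so it is white. For $s<w$ it lies in one $w$-block, whose seats in $A$ are either all in $R$ or all outside $R$.

*Bin $0$.* Suppose that a white block is available. Putting it into bin $0$ would preserve (b) and (c), so it must violate (a). Hence $f_0\le s-1$. If no white block is available, then $U\setminus R\subseteq\partial_sA$, and (c) gives $\partial_sA_0\subseteq\partial_sA$.

*Bins $j\ge1$.* If no block is available, then $\partial_sA_j\subseteq U=\partial_sA$. Otherwise choose an available block $B$, red if possible. We claim that putting $B$ into bin $j$ would violate (a).

Suppose that it would not. If $B$ is red, neither side of $f_0\le|U\setminus R|$ changes. If $B$ is white, then no red block is available, so $|U\cap R|=|R\cap\partial_sA|=\sum_{i\ge1}\rho_i(s)$ both before and after the move. In this case (a) implies (b). Either way the move is allowed, which contradicts the end of the stage. Therefore $f_j-|B|<\rho_j(s)$, and so $f_j\le s-1+\rho_j(s)$.

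This proves (1) for $s\le n$, and it is trivial for $s>n$. Finally, suppose that $U\ne\emptyset$ after stage $1$. Then a block is available, so $f_j=0$ for all $j\ge1$, and $f_0=|U|>0$. By (b), a white block is available. This gives $f_0=0$, a contradiction. Thus all seats are assigned. □

For $w=1$, we have $R=\emptyset$ and all $\rho_j(s)=0$. Lemma 2 then divides $A$ into parts of arbitrary prescribed sizes. We call this a *plain split*.

The next lemma builds the cells at one scale.

**Lemma 3.** *Let $m\ge2$ be an integer, let $r>0$, and let $\mathcal N$ be partitioned into sets of diameter at most $r$, called atoms. In polynomial time, one can group the atoms into cells of diameter at most $49mr$, and declare some cells anchored, with the following properties.*

1. *Each anchored cell $G$ has an integer weight $w(G)\ge1$ and contains $m$ disjoint ports. Each port is a union of atoms and has at least $w(G)$ agents. The rest of $G$ is its rim.*
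2. *Every coalition $S$ of diameter at most $r$ lies in one cell or meets the rim of an anchored cell $G$ with $w(G)\ge|S|$.*
3. *If $r\ge\operatorname{diam}(\mathcal N)$, there is only one cell.*

*Proof.* Form a graph on the atoms, joining two atoms if they contain agents at distance at most $r$. We measure distances in this graph in *hops*. Let $w(v)$ be the number of agents in the closed neighborhood of atom $v$, and put $h=3m$.

Call $v$ *deep* if some path from $v$ reaches an atom $h$ hops away from $v$ and uses only atoms $u$ with $w(u)\ge w(v)$. Otherwise call $v$ *shallow*. Let $Z$ be a connected set of shallow atoms, and let $v$ minimize $w$ on $Z$. Every atom of $Z$ is fewer than $h$ hops from $v$, since otherwise a path inside $Z$ would make $v$ deep. So any two atoms of $Z$ are at most $2h-2$ hops apart.

Scan the deep atoms in nonincreasing order of $w$. Select an atom as an *anchor* if it is more than $4h$ hops from all earlier anchors. The *kernel* of an anchor consists of all atoms within $h$ hops of it. Distinct kernels are disjoint and nonadjacent. We form the cells as follows.

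- Each anchor $a$ starts an anchored cell of weight $w(a)$ that contains its kernel.
- Each deep atom $v$ outside the kernels joins the cell of an anchor $a$ within $4h$ hops that has $w(a)\ge w(v)$. The scanning order ensures that one exists.
- Consider each connected component $Z$ of the graph induced by the shallow atoms outside the kernels. If $Z$ is adjacent to a kernel, it joins that kernel's cell. Otherwise it becomes an unanchored cell.

The last rule is unambiguous. If $Z$ were adjacent to two kernels, their anchors would be at most $h+1+(2h-2)+1+h=4h$ hops apart.

Every atom of an anchored cell is within $4h$ hops of its anchor. Thus two atoms of any cell are at most $8h$ hops apart, and each cell has diameter at most $(16h+1)r\le49mr$.

For property 1, take a path witnessing that the anchor $a$ is deep. It contains atoms at exactly $0,3,\dots,3(m-1)$ hops from $a$. Their closed neighborhoods are disjoint, lie in the kernel, and have at least $w(a)$ agents each. These are the ports.

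For property 2, note that the atoms meeting $S$ form a clique. Suppose that one of them, $v$, is deep and outside the kernels. Then $v$ lies in the rim of a cell of weight at least $w(v)\ge|S|$. If there is no such atom, the clique lies in the union of at most one kernel and at most one component $Z$. If it meets both, they are adjacent and belong to the same cell. Hence $S$ lies in one cell.

For property 3, the graph is complete. All atoms are then shallow and form a single component. □

Algorithm 1 combines the two lemmas. We assume that $\operatorname{diam}(\mathcal N)>0$, since otherwise every seating works.

> **Algorithm 1: SeatAndSteer**
>
> **Input:** metric space $(\mathcal N,d)$, a shape, and an integer $p\ge1$.
> **Output:** a seating.
>
> 1. Put $m=p+1$ and $\Lambda=49m$. Let $r_1$ be the smallest positive distance and $r_{i+1}=\Lambda r_i$. Let $I$ be the first index with $r_I\ge\operatorname{diam}(\mathcal N)$.
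> 2. Let $\mathcal P_{-1}$ consist of the singletons and $\mathcal P_0$ of the classes of agents at distance zero. These cells are unanchored.
> 3. For $i=1,\dots,I$, obtain $\mathcal P_i$ from Lemma 3 with atoms $\mathcal P_{i-1}$ and $r=r_i$.
> 4. Give all seats to the single cell of $\mathcal P_I$.
> 5. For $i=I,\dots,0$, distribute the seats of each $G\in\mathcal P_i$ as follows, giving each recipient as many seats as it has agents.
>    - If $G$ is unanchored, use a plain split among its subcells in $\mathcal P_{i-1}$.
>    - If $G$ is anchored, apply Lemma 2 with $w=w(G)$, giving $A_0$ to the rim and $A_1,\dots,A_m$ to the ports. Then, within the rim and within each port, use a plain split among the subcells in $\mathcal P_{i-1}$.

The cells of $\mathcal P_i$ have diameter at most $r_{i+1}$, so Lemma 3 applies at each scale. The number of scales is logarithmic in the ratio of the largest to the smallest positive distance. Hence the algorithm runs in polynomial time.

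The second part of the next lemma is needed only in Section 5, where it handles rounding for small clusters.

**Lemma 4.** *Algorithm 1 is well defined, and its output has the following properties.*

1. *For every $s\ge1$, the $s$-blocks $\Lambda^2$-serve every coalition $S$ with $|S|\ge(1+1/p)s$.*
2. *For every integer $1\le t\le p$, one can compute a set $E$ of at most $t^2n/p$ agents such that, for every $s\le t$, the $s$-blocks $\Lambda^2$-serve every coalition $S$ with $|S|\ge s$ and $S\cap E=\emptyset$.*

*Proof.* Put $c(s)=\lceil s/p\rceil$. We claim that the seat set $A$ of every cell, port, and rim satisfies
$$|\partial_sA|\le s-1+c(s)\qquad\text{for all }s.\tag{2}$$
The set of all seats has empty boundaries. Suppose that (2) holds for a set $A$ that is about to be split. Since $s\le p\,c(s)$, we have $|\partial_sA|\le m\,c(s)$. At an anchored cell of weight $w$, this gives $\lceil|R|/m\rceil\le c(w)\le w$, so the ports are large enough for Lemma 2. It also gives $\rho_j(s)\le c(s)$. In a plain split, $\rho_j(s)=0$. In both cases, (1) passes (2) on to every part.

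From now on, we identify agents with their seats. Let $S$ be a coalition with $|S|\ge s$. If $\operatorname{diam}(S)=0$, put $i=0$. Otherwise let $i\ge1$ be minimal with $\operatorname{diam}(S)\le r_i$, so that $r_i\le\Lambda\operatorname{diam}(S)$. Every cell of $\mathcal P_i$ has diameter at most $\Lambda^2\operatorname{diam}(S)$. It therefore suffices to find a cell $G\in\mathcal P_i$ and an agent $x\in S\cap G$ outside $\partial_sG$, because the $s$-block of $x$ then lies in $G$.

Suppose that $S$ does not lie in one cell of $\mathcal P_i$. Then $i\ge1$, and Lemma 3 gives a member $x$ in the rim of an anchored cell $G$ with $w(G)\ge|S|\ge s$. The rim received no seat of $\partial_{w(G)}G\supseteq\partial_sG$, so $x$ is as required. It remains to show that $S\not\subseteq\partial_sG$ when $S$ lies in one cell $G$.

For part 1, we have $|S|\ge s+c(s)$ by integrality, so this follows from (2).

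For part 2, note that $c(t)=1$, so all $t$-boundaries in (2) have size at most $t$. Call port $j$ of an anchored cell *charged* if $\rho_j(t)\ge1$. Each anchored cell $G$ has at most $|\partial_tG|\le t$ charged ports. Let $E$ be the union of the $t$-boundaries of all charged ports. Forming an anchored cell merges at least $m$ atoms and so reduces the number of parts by at least $p$. There are therefore at most $n/p$ anchored cells over all scales, and $|E|\le t^2n/p$.

For $s\le t$, every cell, port, and rim $X$ satisfies
$$|\partial_sX|\le s-1\qquad\text{or}\qquad\partial_sX\subseteq E.$$
This follows by induction along the splits. Under the first alternative in (1), the property is inherited. Under the second, either $\rho_j(s)=0$, or $X$ is a charged port and $\partial_sX\subseteq\partial_tX\subseteq E$. Consequently, a coalition of size at least $s$ that avoids $E$ cannot lie in $\partial_sG$. □

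To pass from diameters to general losses, we trade coalition size for distance, as Caragiannis et al. (2024) do for a single partition.

**Lemma 5.** *Let $\eta\in(0,1]$ and $y>0$. Every coalition $S$ with $|S|\ge(1+\eta)y$ contains a coalition $S'$ with $|S'|\ge y$ such that $\operatorname{diam}(S')\le(4/\eta)\,\mathrm{loss}_x(S)$ for all $x\in S$ and every distance-bounded loss.*

*Proof.* Let $z\in S$ have the smallest average loss $\mu$ in $S$, and let $S'$ consist of the members within distance $2\mu/\eta$ of $z$. By Markov's inequality, or trivially if $\mu=0$, we have $|S'|\ge(1-\eta/2)|S|\ge y$. Also, $\operatorname{diam}(S')\le4\mu/\eta$. □

*Proof of Theorem 2.* Put $\eta=\varepsilon/3$, so that $(1+\eta)^2\le1+\varepsilon$. Run Algorithm 1 with $p=\lceil1/\eta\rceil$, which gives $\Lambda=O(1/\varepsilon)$.

Consider a coalition $S$ and nodes $C_x\ni x$ with $(1+\varepsilon)|C_x|\le|S|$ for all $x\in S$. Let $s=\max_x|C_x|$. Each $C_x$ lies in the $s$-block of $x$, and $|S|\ge(1+\eta)^2s$. By Lemma 4(1), some $x\in S$ has
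$$\mathrm{loss}^{\max}_x(C_x)\le\Lambda^2\operatorname{diam}(S)\le2\Lambda^2\,\mathrm{loss}^{\max}_x(S).$$
This proves the first claim.

For the second, take $S'$ from Lemma 5 with $y=(1+\eta)s$. Applying Lemma 4(1) to $S'$ gives $x\in S'$ with
$$\mathrm{loss}_x(C_x)\le\Lambda^2\operatorname{diam}(S')\le(4\Lambda^2/\eta)\,\mathrm{loss}_x(S).\qquad\square$$

Plain splits alone give a guarantee without slack, which is exact in ultrametrics.

**Theorem 3.** *Under the maximum loss, for every metric space and every shape, a seating in the tree $(n-1,1)$-core can be computed in polynomial time. If $d$ is an ultrametric, this seating is in the tree $(1,1)$-core.*

*Proof.* For $r\ge0$, consider the connected components of the graph that joins agents at distance at most $r$. Over all $r$, and together with the singletons, these components form a tree. Distribute the seats down this tree by plain splits. By (1), every component $G$ has $|\partial_sG|\le s-1$ for all $s$.

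A coalition $S$ lies in one component $G$ for $r=\min_{x\in S}\mathrm{loss}^{\max}_x(S)$. Some member of $S$ lies outside $\partial_{|S|}G$, so its $|S|$-block is contained in $G$. Finally, $\operatorname{diam}(G)\le(n-1)r$, and $\operatorname{diam}(G)\le r$ in an ultrametric. □

## 5 Hierarchical Clusterings in the Local and Global Core

Since every shape has a stable seating, designing a proportional hierarchy reduces to choosing its cluster sizes. Call a hierarchical clustering of $n$ elements *$(\gamma,\delta)$-balanced* if each child of a node $C$ has size at most $\lceil\gamma|C|/2\rceil$ and each cluster at level $k$ has size at most $\lceil\delta n/k\rceil$. This condition involves no metric.

**Theorem 4.** *Let $\gamma,\delta\ge1$ and $n\ge2$.*

1. *Suppose that no hierarchical clustering of $n$ elements is $(\gamma,\delta)$-balanced. Then, for every $\alpha$ and every distance-bounded loss, there are $n$ agents on a line for which no hierarchical clustering is in both the local $(\alpha,\gamma)$-core and the global $(\alpha,\delta)$-core.*
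2. *Given a $(\gamma,\delta)$-balanced hierarchical clustering of $n$ elements, any metric on $n$ agents, and $\varepsilon\in(0,1]$, one can compute in polynomial time a hierarchical clustering in both the local $(\alpha,(1+\varepsilon)\gamma)$-core and the global $(\alpha,(1+\varepsilon)\delta)$-core. This holds for all distance-bounded losses at once, with $\alpha=O(\varepsilon^{-11})$.*

*Proof.* For part 1, use the instance of Lemma 1. Every hierarchical clustering has a cluster that exceeds one of the size bounds. The coalition that Lemma 1 finds in this cluster is large enough to block.

For part 2, put
$$\eta=\varepsilon/3,\qquad t=\lceil4/\eta\rceil,\qquad p=\lceil2t^4/\eta\rceil.$$
For every real $y\ge t/2$, we have
$$(1+1/p)\lceil y\rceil\le(1+1/p)(1+2/t)\,y\le(1+\eta)y.\tag{3}$$
We construct a hierarchy in which the split of each node $C$ $\Lambda^2$-serves all coalitions in $C$ of size at least $(1+\eta)\gamma|C|/2$, and each level $k$ $\Lambda^2$-serves all coalitions of size at least $(1+\eta)\delta n/k$. Lemma 5 then gives the theorem with $\alpha=4\Lambda^2/\eta=O(\varepsilon^{-11})$.

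Run Algorithm 1 on the shape of the given balanced hierarchy, obtaining a tree $\mathcal T$. Take $E$ from Lemma 4(2). Call a $t$-block *spoiled* if it meets $E$, and let $F$ be the union of the spoiled blocks. Then
$$|F|\le t^3n/p\le\eta n/(2t).$$
Rebuild the subtree below each spoiled block by recursive use of GreedyCapture. That is, in a cluster $C$, find a smallest ball centered at an agent of $C$ that contains at least $\lceil|C|/2\rceil$ agents of $C$. Make exactly that many of them the first child, and the rest of $C$ the second. Call the resulting tree $\mathcal T'$.

*Local guarantee.* Let $C$ be an internal node of $\mathcal T'$, put $y=\gamma|C|/2$, and let $S\subseteq C$ have size at least $(1+\eta)y$.

If $C$ is contained in a spoiled block, then $S$ meets its first child because $|S|>|C|/2$. By the choice of the ball, this child has diameter at most $2\operatorname{diam}(S)$.

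Otherwise $C$ has the same children in $\mathcal T$. They are $s$-blocks of $\mathcal T$, where $s$ is the size of the larger child, and $s\le\lceil y\rceil\le|S|$. If $|C|>t$, then (3) and Lemma 4(1) apply. If $|C|\le t$, then $C$ lies in an unspoiled block, so $S\cap E=\emptyset$ and Lemma 4(2) applies.

*Global guarantee.* The tree $\mathcal T$ has at most $j=\lceil\delta n/s\rceil$ many $s$-blocks. This is trivial if $j>n$. Otherwise, level $j$ of the balanced hierarchy has clusters of size at most $s$ and therefore refines the $s$-blocks.

Put $y_k=\delta n/k$ and $q_k=\lceil(1+\eta)y_k\rceil$. We define a partition $\mathcal Q_k$ into at most $k$ nodes of $\mathcal T'$ that $\Lambda^2$-serves every coalition of size at least $q_k$.

- **If $q_k>t$,** take the $s$-blocks of $\mathcal T$ for $s=\max(\lceil y_k\rceil,t)$. There are at most $k$ of them. We have $q_k\ge(1+1/p)s$, by (3) if $s>t$ and by $q_k\ge t+1$ if $s=t$. So Lemma 4(1) applies.
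- **If $q_k\le t$,** take the singletons in $F$ and the $q_k$-blocks outside $F$. A coalition that meets $F$ is served by a singleton. Every other coalition of size at least $q_k$ is served by Lemma 4(2). Since $k\ge n/t$, we have $|F|\le\eta k/2\le k-k/(1+\eta)$. As $k-|F|$ is an integer, the number of parts is at most $\lceil k/(1+\eta)\rceil+|F|\le k$.

Each $\mathcal Q_{k+1}$ refines $\mathcal Q_k$. Split the internal nodes of $\mathcal T'$ in the following order, with parents before children: first those strictly above $\mathcal Q_1$, then the remaining ones strictly above $\mathcal Q_2$, and so on, and finally all others. At most $k-1$ nodes lie strictly above $\mathcal Q_k$. Hence level $k$ of the resulting hierarchy refines $\mathcal Q_k$ and serves the same coalitions. □

Choosing particular shapes gives the following bounds, each with an optimal threshold.

**Corollary 5 (★).** *For every $\varepsilon\in(0,1]$, there is an $\alpha=\mathrm{poly}(1/\varepsilon)$ such that, in every metric space, each of the following can be computed in polynomial time, for all distance-bounded losses at once:*

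1. *a hierarchical clustering in both the local $(\alpha,1+\varepsilon)$-core and the global $(\alpha,2+\varepsilon)$-core;*
2. *a hierarchical clustering in the global $(\alpha,1/\ln2+\varepsilon)$-core.*

*For every $\delta<2$, there is a $\gamma>1$ such that no finite $\alpha$ guarantees the local $(\alpha,\gamma)$-core together with the global $(\alpha,\delta)$-core. For $\delta<1/\ln2$, no finite $\alpha$ guarantees the global $(\alpha,\delta)$-core.*

## 6 Conclusion

Up to a constant approximation factor and an arbitrarily small slack in coalition size, the metric places no restriction on the shape of a stable hierarchy. Cluster sizes can be chosen first, to meet capacities or proportionality thresholds, and the agents can be seated afterwards.

The main remaining question concerns the maximum loss without slack. Does every shape admit a seating in the tree $(O(1),1)$-core? Theorem 3 proves this for ultrametrics, while Theorem 1 rules it out for the average loss. Our approximation factors are also large. For the maximum loss, they do not improve on the factors that Anonymous (2027) obtain separately for the local core and for the global core with $\delta=2$. For the average loss, the best factor for the tree core lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-3})$.

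## A Missing Proofs from Section 3

### A.1 Proof of Theorem 1

Put $D=\sqrt{s/2}$ and $\alpha=D/2=\sqrt{s/8}$. The $3s$ agents are:

- three *piles* of $s-1$ co-located agents each, with distance $1$ between piles;
- two *stragglers*, at distance $D$ from each other and from all piles;
- one *outlier*, at distance $sD^2$ from everyone else.

This is an ultrametric, since $1\le D\le sD^2$. Take any shape whose root has three children of size $s$.

Fix a seating. Let $Z$ be the child containing the outlier, and let $C_1,C_2$ be the other two. It suffices to find a coalition of size $s+1$ that $\alpha$-blocks $\{Z,C_1,C_2\}$. Every member of $Z$ other than the outlier has loss at least $D^2$ in $Z$ and loss at most $D$ in any coalition without the outlier. These agents therefore improve by more than a factor $\alpha$ in any such coalition.

Choose a pile $P$ that forms a strict majority in neither $C_1$ nor $C_2$. Its members outside $Z$ have loss at least $1/2$.

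*Case 1: $Z$ contains two agents that are neither in $P$ nor the outlier.* Let $S$ consist of $P$ and these two agents. For $x\in P$,
$$\alpha\cdot\mathrm{loss}^{\rm avg}_x(S)\le\frac D2\cdot\frac{2D}{s+1}<\frac12.$$
So $S$ $\alpha$-blocks.

*Case 2: $Z$ contains at most one such agent.* Then $Z$ contains at least $s-2\ge2$ members of $P$, and some straggler lies outside $Z$, say in $C_1$. Choose a pile $P'\ne P$ that is not a strict majority of $C_2$. Members of $P'$ have loss at least $D/s$ if they are in $C_1$, and at least $1/2\ge D/s$ if they are in $C_2$. Let $S$ consist of $P'$ and two members of $P\cap Z$. For $x\in P'$,
$$\alpha\cdot\mathrm{loss}^{\rm avg}_x(S)=\frac D2\cdot\frac2{s+1}<\frac Ds.$$
Again $S$ $\alpha$-blocks. □

## B Missing Proofs from Section 5

### B.1 Proof of Corollary 5

By Theorem 4, applied with $\varepsilon/2$, it suffices to prove the corresponding statements about balanced hierarchies. For the lower bounds, we may assume that $\delta\ge1$.

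*A $(1,2)$-balanced hierarchy exists for every $n$.* Split every cluster as evenly as possible, in order of depth. Let $2^j\le k<2^{j+1}$. At most $2^j-1$ nodes have depth less than $j$, so all internal ones among them have been split by level $k$. Every cluster at this level therefore has size at most $\lceil n/2^j\rceil\le\lceil2n/k\rceil$.

*The constant $2$ is optimal.* Let $\delta<2$. Choose $j$ such that $k=2^j-1$ satisfies $2^{-(j-1)}>\delta/k$. Then choose $\gamma\in(1,2)$ with $(1-\gamma/2)^{j-1}>\delta/k$. In a $(\gamma,\delta)$-balanced hierarchy, each child of a node $C$ has size at least $(1-\gamma/2)|C|-1$. Level $k$ has fewer than $2^j$ clusters, so one of them has depth at most $j-1$. Its size is at least $(1-\gamma/2)^{j-1}n-j$, which exceeds $\lceil\delta n/k\rceil$ for large $n$. This is a contradiction.

The remaining two arguments are integer versions of those of de Bruijn & Erdős (1949). For $\gamma=2$, the local size condition is vacuous. So is the local core condition on the instance of Lemma 1 when $\alpha\ge n$: the only eligible coalition at a node $C$ is $C$ itself, and a child $C'\ni x$ has $\mathrm{loss}_x(C')\le\mathrm{loss}^{\max}_x(C)\le n\cdot\mathrm{loss}_x(C)$. Impossibility for such $\alpha$ implies it for all smaller $\alpha$.

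*A $(2,1/\ln2)$-balanced hierarchy exists for every $n$.* Cut $[0,1)$ at the fractional parts of $\log_2k,\dots,\log_2(2k-1)$, one of which is $0$. This gives $k$ half-open intervals, with lengths $\log_2(1+1/j)\le1/(k\ln2)$ for $j=k,\dots,2k-1$. Passing from $k$ to $k+1$ keeps all cuts and adds one, since $\log_2k$ and $\log_2(2k)$ have the same fractional part.

Place the elements at $0,1/n,\dots,(n-1)/n$. We obtain nested partitions in which the $k$th has at most $k$ parts, each of size at most $\lceil n/(k\ln2)\rceil$. Take the first $n$ of these partitions, delete repetitions, and continue splitting until only singletons remain. Level $k$ of the resulting hierarchy refines the $k$th partition, as required.

*The constant $1/\ln2$ is optimal.* Consider a $(2,\delta)$-balanced hierarchy and a level $k$ with $2k-1\le n$. For $1\le i\le k$, one of the $i$ largest clusters at level $k$ survives the next $i-1$ splits. So the $i$th largest has size at most $\lceil\delta n/(k+i-1)\rceil$. Summing over $i$ gives
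$$n\le\sum_{j=k}^{2k-1}\Big\lceil\frac{\delta n}{j}\Big\rceil\le\delta n\Big(\ln2+\frac1k\Big)+k.$$
If $\delta<1/\ln2$, this fails when we first choose $k$ large and then $n$ large. □
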